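# WHEN A SPECTRUM CAN BE FORGOTTEN: THE SQUARE-ROOT MEMORY OF BACKTRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inactive parameters can still steer a line search, and reproducing their effect exactly takes one energy per curvature mode. We show that a finite run needs far less. For any hidden quadratic state, $O(\sqrt{\Lambda T\log(T/\delta)})$ reweighted modes reproduce every hidden read of $T$ projected gradient steps to relative error $\delta$. Here $\Lambda$ measures the length of the spectrum relative to its distance from the allowed inverse steps. The bound permits unstable steps and arbitrarily unequal energies, and it is optimal in all three parameters for $\delta\le1/T$. We then count what backtracking can do on quadratics of unrestricted dimension and bounded curvature. With Armijo constant above one half and inverse-polynomial decision margins, there are $\exp(\widetilde\Theta(\sqrt T))$ possible sequences of $T$ step sizes. Without margins, or with Armijo constant below one half, there are exponentially many. Heavy-ball momentum requires summaries of linear size.

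## 1 INTRODUCTION

A line search reads real numbers from the parameters and returns one bit per trial. The paper *When Learning Can Safely Forget* (Anonymous, 2026), called the source below, preserves those real numbers after inactive directions are discarded. Its Theorem D.1 retains $K$ energies for a regularizer with $K$ distinct curvatures. Its Proposition D.2 shows that an exact continuous summary cannot be smaller. If every coordinate has its own curvature, nothing is saved.

However, the source's Appendix E observes that a decision survives any error below its margin. We ask *how much of an arbitrary spectrum the next $T$ decisions can depend on*.

Gaussian quadrature gives about $T$ modes. The answer for a doubling line search is about $\sqrt T$, because its inverse steps lie on a fixed ladder and its update polynomials have no zeros between the rungs.

**Compress every hidden read.** Theorem 1 gives a positive quadrature rule with relative error for all polynomials whose zeros lie in a prescribed real set. Theorem 2 matches its size.

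**Count the possible runs.** Theorem 3 determines the logarithm of the number of backtracking histories on quadratics up to a factor $\log T$ at inverse-polynomial margins. For spectra separated from the ladder, the gap is a constant factor.

**Locate the boundary.** Section 5 shows that unrestricted steps and momentum force linear size. The history count over all spectra changes order as the Armijo constant crosses $1/2$.

## 2 THE HIDDEN SPECTRUM AND THE OBSTRUCTION TO TRUNCATION

**Minimal example.** Let $f(y)=\frac12y^\top Qy$ have gradient $g\ne0$. With zero tolerance and an inactive ball constraint, the source accepts $y-g/M$ exactly when

$$\rho:=\frac{g^\top Qg}{g^\top g}\le(1-\nu)M,\qquad 0<\nu<1. \tag{1}$$

This is Armijo's test with constant $(1+\nu)/2$.

Take $\nu=1/2$, $M=1$, curvatures $1/4$ and $5/2$, and squared gradient components $1$ and $4^{-n-1}$. Each step multiplies the ratio of the second squared component to the first by four. The first $n$ trials are accepted and the next is rejected, all with $|\rho-1/2|>1/10$. Without the second mode, every trial is accepted. An exponentially small mode can therefore control a decision that has a constant margin. Accuracy must be measured against the current state.

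**Hidden state.** As in the source's Appendix D, the hidden coordinates $y$ enter the objective only through $\frac12y^\top Qy$, where $Q=\sum_\ell h_\ell P_\ell\succeq0$ is the spectral decomposition. Their gates are held at zero; we take that permission as given. The *state* $\sigma$ is the measure with mass $\|P_\ell y\|^2$ at $h_\ell$. Its atoms are its *modes*.

**One trial.** The learner chooses an inverse step $M$ from a nonempty set $\mathcal M\subset(0,\infty)$. Projection onto the joint ball supplies a factor $\kappa\in(0,1]$, and the hidden candidate is $y^+=\kappa(I-Q/M)y$. Every state or candidate within $T$ steps therefore has the form $s\,q^2\sigma$, with $s>0$ and

$$q\in\mathcal Q_T:=\Big\{\prod_{t=1}^n(1-h/M_t):\ 0\le n\le T,\ M_t\in\mathcal M\Big\}.$$

Let $m_r$ be the $r$th moment of the current state, and $m_r^+$ its $r$th moment after multiplication by $(1-h/M)^2$. Since $1-\kappa(1-h/M)=(1-\kappa)+\kappa h/M$, each read in Table 1 is a nonnegative combination of these moments.

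Table 1: Hidden reads, with $\Delta y=y^+-y$. The hidden part of the acceptance residual is $\frac12[\Delta y^\top Q\Delta y-(1-\nu)M\Vert\Delta y\Vert^2]$.

| Read | Moment expression |
|---|---|
| Squared norm before projection | $m_0^+$ |
| Objective before and after the trial | $m_1/2$ and $\kappa^2m_1^+/2$ |
| Negative gradient pairing | $(1-\kappa)m_1+\kappa m_2/M$ |
| $\Vert\Delta y\Vert^2$ | $(1-\kappa)^2m_0+2\kappa(1-\kappa)m_1/M+\kappa^2m_2/M^2$ |
| $\Delta y^\top Q\Delta y$ | The preceding row with each index raised by one |

**Summaries.** A state $\sigma'$ is a *$(T,\delta)$-summary* of $\sigma$ if

$$\Big|\int h^rq^2\,d(\sigma'-\sigma)\Big|\le\delta\int h^rq^2\,d\sigma\qquad(q\in\mathcal Q_T,\ r=0,1,2,3). \tag{2}$$

Its size is its number of modes. It is chosen before the steps are known and does not depend on the retained objective. All arithmetic is exact. The letters $C$ and $c_0$ denote positive constants that may change between occurrences.

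## 3 KEEP WHAT THE STEP SIZES CAN RESOLVE

For a finite set $H\subset\mathbb R$ and a nonempty set $F\subset\mathbb R$, define

$$\Lambda(H,F)=\inf\sum_i\Big(1+\int_{I_i}\frac{dh}{\operatorname{dist}(h,F)}\Big). \tag{3}$$

The infimum is over finite covers of $H$ by closed intervals $I_i$. Single points are allowed and cost one. Write $\Lambda=\Lambda(\operatorname{supp}\sigma,\mathcal M)$.

If the spectrum lies in $[0,L]$ and every $M\ge2L$, then $\Lambda\le2$. For the ladder $1,2,\dots,2^m$ with $2^m\ge L$, modes satisfying $|h-M|\ge\gamma M$ at every rung, where $0<\gamma<1$, give $\Lambda=O((m+1)\log(2/\gamma))$. Neither estimate involves the number of modes.

**Theorem 1 (Square-root summaries).** *Let $T\ge1$ and $0<\delta<1$. Every state has a $(T,\delta)$-summary supported on at most*

$$C\sqrt{\Lambda T\log(2T/\delta)} \tag{4}$$

*of its own modes, where $C$ is absolute.*

*Proof outline.* Normalize each $q^2$ to have integral one, and let $S$ be their pointwise supremum. In the complex plane, $\log S$ is subharmonic with Riesz mass at most $2T$. The spectrum is covered by $O(\Lambda)$ discs that avoid $\mathcal M$ and share this mass.

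Put $b=\log(2(T+1)/\delta)$. In a disc of mass $\omega_i$, the spectrum splits into $O(\sqrt{1+\omega_i/b})$ cells. On each cell, a space of dimension $O(b)$ approximates every $q^2$ within $e^{-b}S$. Carathéodory's theorem matches these spaces and $S$ itself, and $\int S\,d\sigma\le T+1$ bounds the error. Appendix A gives the full proof. □

Modes very near a rung make $\Lambda$ large. For a fixed finite ladder and bounded curvature, Proposition B.1 removes $\Lambda$ at the cost of a factor $\log T$ and an exponentially small additive error.

**Corollary 1 (Continuation).** *Replace $\sigma$ by a $(T,\delta)$-summary and continue for at most $T$ steps, with any retained objective.*

*(i) The result is a run of the full learner in which each hidden moment is returned with relative error at most $\delta$.*

*(ii) Suppose the ball is inactive in the full run, so that hidden reads affect updates only through comparisons. If each comparison, including the ball test, is unchanged by such errors, then the two runs have identical decisions, retained iterates and predictors.*

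*Proof.* Drive $\sigma$ with the steps and projection factors of the compact run. The two hidden states are always $sq^2\sigma$ and $sq^2\sigma'$, including after a rollback. Thus (2) gives (i). For (ii), equal histories give equal retained states and the same $q$. The next comparison then agrees by hypothesis, and induction finishes the proof. □

Summaries of separate releases can be added, since (2) is preserved by sums. Compressing the sum again multiplies the error factors $1\pm\delta$.

### 3.1 SUMMARY SIZE IS FORCED BY SIGN CHANGES

We use Descartes' rule for exponential sums. If $\sum_{i=1}^k\beta_iz_i^n$, with $z_i\ge0$, is nonzero at $n=0,\dots,N$, then it changes sign at most $k-1$ times there. A zero base is handled by perturbing it.

For $G(n)=\sum_i\alpha_iz_i^n$, put $\bar G(n)=\sum_i|\alpha_i|z_i^n$. We need many sign changes with $|G|/\bar G$ bounded below. The construction adapts the product of Newman (1964).

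**Lemma 1 (Sign changes with a margin).** *Let $a>0$ and $0<\delta\le1/N$, and let $d$ be an integer with*

$$1\le d\le\min\Big\{N/8,\ \tfrac1{20}\sqrt{aN\log(1/\delta)}\Big\}.$$

*There are at least $(N/4d)^d$ sums $G(n)=\sum_{i=0}^d\alpha_ie^{-ian/d}$ with distinct sign sequences on $\{0,\dots,N\}$. Each changes sign $d$ times there and satisfies*

$$|G(n)|\ge\tfrac12\min(1,\sqrt a)\,\delta^{7/8}\,\bar G(n)\qquad(n\in\mathbb Z). \tag{5}$$

*Proof.* Put $\lambda=a/d$, $b=\log(1/\delta)$ and $\Delta=\lfloor N/(2d)\rfloor\ge N/(4d)$. For $k=1,\dots,d$, choose $\tau_k\in\mathbb Z+\frac12$ in $((2k-2)\Delta,(2k-1)\Delta)$. Define

$$G(n)=\prod_k\big(e^{-\lambda(n-\tau_k)}-1\big),\qquad\text{so that}\qquad\frac{|G(n)|}{\bar G(n)}=\prod_k\tanh\frac{\lambda|n-\tau_k|}2. \tag{6}$$

The second identity holds because the coefficients alternate in sign. The sign changes occur at the $\tau_k$, so the $\Delta^d$ choices give distinct sequences.

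Fix $n$. The nearest root is at distance at least $1/2$. Since $N\le e^b$ and $b\le e^{b/2}$, we have $\lambda/4\ge\sqrt{a/(Nb)}\ge\sqrt a\,e^{-3b/4}$. Using $\tanh x\ge\frac12\min(1,x)$, that root contributes at least $\frac12\min(1,\sqrt a)e^{-3b/4}$.

The $j$th root on either side of the nearest one is at distance at least $j\Delta/2$ from $n$. The negative logarithm of the product of these remaining factors is at most

$$2\int_0^\infty\log\coth\frac{\lambda\Delta t}4\,dt=\frac{\pi^2}{\lambda\Delta}\le\frac{4\pi^2d^2}{aN}\le\frac b{10}.$$

As $3/4+1/10<7/8$, this proves (5). □

**Theorem 2 (Optimality).** *Let $T$ exceed an absolute constant, $0<\delta\le1/T$ and $\Lambda_0\ge2$. For $\mathcal M=\{1\}$, some state with $\Lambda\le\Lambda_0$ has no $(T,\delta)$-summary of size less than*

$$c_0\min\big\{T,\sqrt{\Lambda_0T\log(1/\delta)}\big\},$$

*even if the summary may use new modes. The constant $c_0$ is absolute.*

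*Proof.* Apply Lemma 1 with $a=\Lambda_0$, $N=T$ and the largest allowed $d$. Place mass $|\alpha_i|$ at $h_i=1-e^{-ia/(2d)}$, assigning it to $\sigma_+$ or $\sigma_-$ according to the sign of $\alpha_i$. Both states have $\Lambda\le1+a/2\le\Lambda_0$, and

$$G(n)=\int(1-h)^{2n}\,d(\sigma_+-\sigma_-).$$

Replacing both states by summaries changes this by at most $\delta\bar G(n)$. For large $T$, (5) shows that all $d$ sign changes survive. The two summaries thus have at least $d+1$ modes between them. □

Matching all moments through degree $2T+3$ always gives size $O(T)$. For $\delta\le1/T$, the worst case over states and step sets with $\Lambda\le\Lambda_0$ is therefore $\Theta(\min\{T,\sqrt{\Lambda_0T\log(1/\delta)}\})$.

## 4 FROM SMALL SUMMARIES TO FEW DECISION HISTORIES

Theorem 2 concerns real-valued reads. We now observe only the decisions that the line search makes on its own trajectory.

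Fix $\nu\in(0,1)$ and $L\ge3$, and write $c=1-\nu$. Run gradient descent on $\frac12y^\top Qy$, with $0\preceq Q\preceq LI$ and nonzero initial gradient. Each step tries $M=1,2,4,\dots$ until (1) holds. The *history* is the sequence $(M_1,\dots,M_T)$ of accepted values. A run has *margin $\delta$* if every trial satisfies $|\rho-cM|\ge\delta$.

Let $\mathcal N(T,K,\delta)$ count the histories of such runs, over all initial points and all $Q$ with at most $K$ distinct eigenvalues. We allow $K=\infty$.

**Theorem 3 (The number of histories).** *Let $K\ge4$, $0<\delta\le1/T$ and*

$$d_*=\min\big\{K,\ \sqrt{T\log(1/\delta)},\ T\big\}.$$

*For $T\ge T_0$,*

$$c_0\,d_*\log(2T/d_*)\ \le\ \log\mathcal N(T,K,\delta)\ \le\ C\,d_*\log^2T. \tag{7}$$

*Every counted history is produced by a quadratic of dimension at most $Cd_*\log T$, and some require dimension $c_0d_*$. The constants $c_0,C,T_0$ depend only on $\nu$ and $L$.*

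*If spectra must stay at a fixed distance $\gamma>0$ from the ladder, both upper bounds improve by a factor $\log T$, with $C$ also depending on $\gamma$. Both lower bounds remain valid when $\gamma$ is small enough in terms of $\nu$.*

Table 2 lists the main cases. The upper bounds in its first and last rows are the two direct counts at the start of Section 4.1.

Table 2: Information carried by $T$ accepted step sizes.

| Quadratics | Margin | $\log\mathcal N$ |
|---|---|---|
| Fixed $K\ge4$ | Any $\delta\le1/T$ | $\Theta(\log T)$ |
| Any dimension, separated from the ladder | $1/T$ | $\Theta(\sqrt T\log^{3/2}T)$ |
| Any dimension | $1/T$ | $\Omega(\sqrt T\log^{3/2}T)$ and $O(\sqrt T\log^{5/2}T)$ |
| Any dimension | $e^{-T}$ or less | $\Theta(T)$ |

### 4.1 COMPRESS THE SPECTRUM, THEN COUNT SIGNS

*Proof of the upper bounds.* Let $2^m$ be the first rung at least $L/c$. It is always accepted, so we may take $\mathcal M=\{1,\dots,2^m\}$, and there are at most $(m+1)^T$ histories.

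First consider $k$ modes $h_i$ with initial gradient energies $w_i$. The history is determined by the signs of

$$\sum_{i=1}^kw_i(h_i-cM)q(h_i)^2,\qquad M\in\mathcal M,\ q\in\mathcal Q_{T-1}.$$

Gradient steps commute, so there are at most $(m+1)T^{m+1}$ of these polynomials. They have degree at most $2T$ in $2k$ variables. By Warren's theorem, $s\ge n$ real polynomials of degree at most $D$ in $n$ variables realize at most $(8eDs/n)^n$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995). Repeating polynomials if necessary, we obtain at most $\exp(Ck\log T)$ histories. This count needs no margin.

It remains to prove the dimension bounds. One coordinate per mode gives dimension $K$, and exact moment matching gives $O(T)$. We may therefore assume $\delta\ge e^{-T}$. Write $Z_r(q)=\int h^rq^2d\sigma$, so that $\rho=Z_3(q)/Z_2(q)\le L$. Suppose another state satisfies, along the given run,

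$$|Z_2'-Z_2|\le\frac{\delta}{8L}Z_2,\qquad|Z_3'-Z_3|\le\frac\delta8Z_2. \tag{8}$$

Then $|\rho'-\rho|\le\delta/2$, and by induction it produces the same history.

For separated spectra $\Lambda=O(1)$. Theorem 1 at accuracy $\delta/(8L)$ gives (8) with $O(\sqrt{T\log(1/\delta)})$ modes.

For arbitrary spectra, acceptance limits how fast the gradient can shrink:

$$\|g^+\|\ge\frac{\langle g^+,g\rangle}{\|g\|}=(1-\rho/M)\|g\|\ge\nu\|g\|. \tag{9}$$

Hence $Z_2(q)\ge\nu^{2T}Z_2(1)$ along the run, while $Z_3(1)\le LZ_2(1)$. Choose a constant $D$ with $e^{-DT}\le\nu^{2T}e^{-T}/(16L)$. Proposition B.1 at accuracy $\delta/(16L)$ then gives (8) with $O(\sqrt{T\log(1/\delta)}\log T)$ modes. □

### 4.2 REFLECTED MODES TURN SIGNS INTO DECISIONS

*Proof of the lower bounds.* We specify the gradient-energy measure $w=h^2\sigma$, whose normalized mean is $\rho$. One step at $M=1$ and one at $M=2$, in either order, multiply it by

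$$z(h)=(1-h)^2(1-h/2)^2=z(3-h).$$

For $0<p<1$, consider a measure on $\{p,3-p\}$. A step at $M=1$ multiplies the ratio of upper mass to lower mass by $\Gamma(p)=((2-p)/(1-p))^2>1$. A step at $M=2$ divides it by $\Gamma(p)$.

We claim that there are $\eta\in(0,c/2)$ and a nondegenerate closed interval $\mathcal P\subset(0,1)$ with the following property. For $p\in\mathcal P$, probability measures $\pi_{p,\pm}$ on $\{p,3-p\}$ with means $c\pm\eta$ exist, and their normalized means after one step satisfy

$$\text{after }M=1:\quad c+\eta\le\rho\le2c-\eta;\qquad\qquad\text{after }M=2:\quad\rho\le c-\eta. \tag{10}$$

To see this, take $\eta=0$ and $p<c$. The two steps move the mean strictly above and strictly below $c$, respectively. As $p\uparrow c$, the mass ratio $(c-p)/(3-p-c)$ tends to zero and $\Gamma(p)$ stays bounded. The mean after $M=1$ thus tends to $c<2c$. All inequalities are strict at some $p<c$, and continuity proves the claim.

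Write $z(\mathcal P)=[z_0e^{-a},z_0]$, where $a>0$ depends only on $\nu$. Put $N=\lfloor T/2\rfloor-1$. Take the largest $d\le K/2-1$ allowed by Lemma 1; it is comparable to $d_*$. Choose $p_i\in\mathcal P$ with $z(p_i)=z_0e^{-ia/d}$. For each sum $G$ from the lemma, start at

$$w=\sum_{i=0}^d|\alpha_i|\,\pi_{p_i,\operatorname{sign}\alpha_i}.$$

This state has at most $K$ modes, all in $\mathcal P\cup(3-\mathcal P)$ and hence at a fixed distance from the ladder. After $n$ steps of each size,

$$\rho=c+\eta\,G(n)/\bar G(n). \tag{11}$$

The mean of a mixture lies between the means of its components, so (10) applies to the whole state. If $G(n)<0$, the next two accepted values are $(1,2)$. If $G(n)>0$, they are $(2,1)$. Either way, (11) then holds at $n+1$.

Every trial has margin at least $\eta|G(n)|/\bar G(n)$ for the current $n$. By (5), this exceeds $\delta$ for large $T$. We obtain at least $(N/4d)^d$ histories. Since $N/(4d)\ge2$, this proves the lower bound in (7).

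Finally, let any quadratic with modes $h_i$ and gradient energies $w_i$ produce one of these histories. For $c'$ slightly above $c$, the sum $\sum_iw_i(h_i-c')z(h_i)^n$ has the sign of $G(n)$ for $0\le n\le N$. Descartes' rule forces at least $d+1$ modes. □

## 5 LIMITS: NECESSARY ASSUMPTIONS AND LINEAR MEMORY

### 5.1 DOES THE ARMIJO CONSTANT MATTER?

Rule (1) also makes sense for $-1<\nu<0$, which corresponds to Armijo constants below $1/2$. The upper bounds for separated spectra still hold, since their proof did not use (9). The bound over all spectra fails.

**Proposition 1 (Exponentially many histories).** *For each $\nu\in(-1,0)$ there is $\delta_0>0$ such that, for all $T\ge2$, quadratics with spectrum in $(0,3)$ produce at least $2^{\lfloor T/2\rfloor-1}$ histories with margin $\delta_0$.*

*Proof.* Now $1<c<2$. Put $\eta=\frac13\min(c-1,2-c)$. As $p\uparrow1$, the mass ratios of $\pi_{p,\pm}$ have positive finite limits, while $\Gamma(p)\to\infty$. The means after $M=1$ and $M=2$ tend to $2$ and $1$. Hence (10) holds on some interval $[p_0,1)$.

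Since $z(p)\to0$, this interval contains points $p_i$ with $z(p_i)=z(p_0)e^{-i}$ for every $i\ge0$. Use (6) with $\lambda=1$ and any set of roots in $(\mathbb Z+\frac12)\cap(0,N)$, where $N=\lfloor T/2\rfloor-1$. For all $2^N$ choices,

$$|G(n)|/\bar G(n)\ge\prod_{j\ge0}\tanh^2\frac{2j+1}4>0.$$

Section 4.2 turns these sums into distinct histories with a common margin. □

### 5.2 CAN FREE STEPS OR MOMENTUM FORGET AS MUCH?

If $\mathcal M=(0,\infty)$, a state with more than $T$ positive modes has no summary of size at most $T$, for any $\delta<1$. Choose the summary's positive modes as inverse steps. Its objective becomes zero, while the true objective stays positive.

Momentum forces linear size even with one fixed step.

**Proposition 2 (Heavy-ball).** *Fix $M>0$ and $0<\beta<1$, and let $y_{t+1}=(1+\beta)y_t-Qy_t/M-\beta y_{t-1}$ with $y_{-1}=y_0$. For $T\ge4$ and $\delta<1/T$, there is an instance whose values $\|y_t\|^2$, $0\le t\le T$, cannot be matched to relative error $\delta$ by an instance with fewer than $(T-2)/6$ modes.*

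*Proof.* Let $n$ be the largest odd integer with $2n-2\le T$. Take curvatures $M(1+\beta-2\sqrt\beta\cos(\pi j/n))$ for $1\le j\le(n-1)/2$. After scaling each initial coordinate,

$$s_t:=\beta^{-t}\|y_t\|^2=\sum_j\cos^2(\pi jt/n+\varphi_j)\le(n-1)/2$$

for some phases $\varphi_j$. This sequence is a combination of the $t$th powers of all $n$th roots of unity, and each coefficient has modulus at least $1/4$. The Hankel matrix $(s_{i+j})_{0\le i,j<n}$ thus factors as $\mathsf F\mathsf D\mathsf F^\top$, with $\mathsf F$ the Fourier matrix and $\mathsf D$ the diagonal matrix of coefficients. Its least singular value is at least $n/4$.

Relative errors $\delta$ perturb this matrix by at most $\delta n(n-1)/2<n/4$ in operator norm, so the rank stays $n$. A single mode contributes rank at most three, since the square of a second-order linear recurrence satisfies a third-order one. At least $n/3\ge(T-2)/6$ modes are needed. □

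### 5.3 DOES THE SQUARE ROOT REQUIRE UNEQUAL ENERGIES?

The energies in Lemma 1 span an exponential range. Order $\sqrt T$ is necessary for summaries without this feature.

**Proposition 3 (Equal energies).** *For $\mathcal M=\{1,2\}$, large $T$ and $\delta\le1/T$, some state with equal energies requires summaries of size $\Omega(\sqrt T)$.*

*Proof.* Put unit masses at $1+js/T$, where $s=\lceil12\sqrt T\rceil$ and $1\le j\le(T-1)/s$. For a mode $h_0=1+k/T$, take $q=(1-h)^k(1-h/2)^{T-k}$ and $Z=\int q^2d\sigma$. Pinsker's inequality gives $q(h)^2\le q(h_0)^2e^{-4T(h-h_0)^2}$ on $[1,2]$. Summing over the modes gives $\int(h-h_0)^2q^2d\sigma\le Z/T$.

By (2), any summary has $\int(h-h_0)^2q^2d\sigma'\le(1/T+16\delta)Z$ and $\int q^2d\sigma'\ge Z/2$. It therefore has a mode at distance less than $6/\sqrt T$ from $h_0$. These neighborhoods are disjoint. □

## 6 RELATED WORK AND IMPLICATIONS

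**Exact and additive compression.** The learner, the read set and the $K$-energy closure come from the source. Gaussian quadrature satisfies (2) exactly with $T+2$ nodes (Golub and Meurant, 2010). A polynomial of degree $O(\sqrt{T\log(1/\delta)})$ approximates $x^T$ within $\delta$ on $[-1,1]$ (Newman and Rivlin, 1976; Sachdeva and Vishnoi, 2014). That gives a square-root summary for one stable step size, with error measured against the initial energy. After geometric decay, relative accuracy requires exponentially small additive error, and the degree becomes linear. Theorem 1 keeps the square root under relative error and for all step sequences at once.

The closest approximation results we know use local moment matching for Gaussian mixtures (Zhang, 2009; Ma, Wu and Yang, 2024). Ma, Wu and Yang show that order $R\sqrt{\log(1/\delta)}$ components are necessary and sufficient for mixing measures on a suitably wide interval $[-R,R]$, with error measured by $f$-divergences. Their cells have equal length. Ours adapt to the measure, so that even exponentially small integrals keep their relative accuracy. Proposition 2 uses a moment-matrix rank argument of the same kind as their lower bound.

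**Borrowed tools.** Square-root estimates for polynomials with restricted zeros go back to Erdős (1940). The positive representation in Appendix B is that of Lorentz (1963). The envelope $S$ is the sensitivity function of Langberg and Schulman (2010), and the bisection in Appendix A follows the adaptive partitions of Birman and Solomyak (1967). The step we have not found elsewhere is the use of the Riesz mass of $\log S$ to allocate quadrature nodes.

**Line search as a dynamical system.** Akaike (1959) treated steepest descent as a transformation of spectral measures. Pronzato, Wynn and Zhigljavsky (2000) and van den Doel and Ascher (2012) study chaotic behavior of related methods with continuously varying steps. We know of no earlier dimension-free count of backtracking histories.

**What is not established.** The bounds are asymptotic, and we claim no saving at the source's experimental sizes. We prove that summaries exist but do not analyze the cost of computing them. With an active ball, Corollary 1 bounds the error of each read but not its propagation through the retained learner. For unseparated spectra, a logarithmic gap remains in Theorem 3.

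**Conclusion.** Exact continuation can require every spectral energy. Preserving $T$ backtracking steps with inverse-polynomial margins requires about $\sqrt T$ of them in the worst case. The saving comes from the gaps between the allowed step sizes, and it disappears under free steps or momentum.

## REPRODUCIBILITY STATEMENT

All results are theoretical. The proofs of Theorem 1 and Proposition B.1 follow the references; the remaining proofs are in the main text. Beyond Warren's theorem, they use only textbook results. The potential theory can be found in Ransford (1995).

## A RELATIVE QUADRATURE FOR POLYNOMIALS WITH RESTRICTED ZEROS

**Proposition A.1 (A small space of constraints).** *Let $F\subset\mathbb R$ be closed and nonempty, and let $\sigma$ be a nonzero positive measure with finite support $H\subset\mathbb R$. For $T\ge1$ and $0<\delta<1$, put $\Lambda=\Lambda(H,F)$ and $b=\log(2(T+1)/\delta)$.*

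*There is a space $E$ of real functions on $H$, of dimension at most $C\sqrt{\Lambda Tb}$ with $C$ absolute, with the following property. If a positive measure $\sigma'$ on $H$ has the same integrals as $\sigma$ on $E$, then*

$$\Big|\int q^2\,d(\sigma'-\sigma)\Big|\le\delta\int q^2\,d\sigma$$

*for every nonzero real polynomial $q$ of degree at most $T$ whose complex zeros all lie in $F$.*

*Proof.* Note that $b>1$. If $\Lambda b\ge T$, take all polynomials of degree at most $2T$. Assume from now on that $\Lambda b<T$, so that $\Lambda\le\Lambda b\le\sqrt{\Lambda Tb}$.

A nondegenerate interval meeting $F$ has infinite cost in (3), so $|H\cap F|\le\Lambda$. Including the indicators of these points in $E$ fixes their masses. We may thus assume $H\cap F=\varnothing$. Write $\varrho(z)=\operatorname{dist}(z,F)$ for $z\in\mathbb C$; this function is 1-Lipschitz.

### A.1 THE ENVELOPE AND ITS TWO BOUNDS

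Normalize all admissible polynomials by $\int q^2d\sigma=1$, and define

$$S(z)=\sup_q|q(z)|^2,\qquad V=\log S.$$

Let $(p_j)$ be an orthonormal basis of the polynomials of degree at most $T$ in $L^2(\sigma)$. Cauchy–Schwarz gives $S\le\sum_jp_j^2$ on $H$. Therefore

$$\int S\,d\sigma\le T+1. \tag{12}$$

Fix $h_0\in H$. Factoring $q$ gives

$$|q(z)|^2\le\frac1{\sigma(\{h_0\})}\Big(1+\frac{|z-h_0|}{\varrho(h_0)}\Big)^{2T}. \tag{13}$$

The polynomials are thus locally uniformly bounded, and hence locally uniformly Lipschitz. So $S$ is continuous. It is positive because the family contains a constant.

It follows that $V$ is a continuous supremum of subharmonic functions, and is itself subharmonic. Let $\omega$ be its Riesz measure, namely its distributional Laplacian divided by $2\pi$. Write $\bar V(x,t)$ for the mean of $V$ on the circle of radius $t$ about $x$, and $B(x,t)$ for the open disc. Jensen's formula is

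$$\bar V(x,t_2)-\bar V(x,t_1)=\int_{t_1}^{t_2}\omega(B(x,t))\,\frac{dt}t. \tag{14}$$

By (13), $V(z)\le2T\log|z|+O(1)$ at infinity. Letting $t_2\to\infty$ shows that $\omega(\mathbb C)\le2T$.

### A.2 DISCS THAT SHARE THE RIESZ MASS

Choose a maximal set $x_1,\dots,x_n\in H$ whose closed intervals of radii $\varrho(x_i)/100$ are pairwise disjoint. By maximality and the Lipschitz bound, each $h\in H$ is within $\varrho(x_i)/49$ of some $x_i$.

The integral of $1/\varrho$ between two consecutive centers is at least $1/101$. An interval containing $k$ centers therefore costs at least $k/101$ in (3), and $n\le101\Lambda$.

Put $B_i=B(x_i,\varrho(x_i)/2)$ and $\omega_i=\omega(B_i)$. If $z\in B_i$, then $|x_i-z|\le\varrho(z)$ and $\varrho(x_i)\ge2\varrho(z)/3$. The centers of the discs containing $z$ are thus at least $\varrho(z)/75$ apart, and they lie in an interval of length $2\varrho(z)$. There are at most 151 of them. Hence

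$$n\le101\Lambda,\qquad\sum_i\omega_i\le302\,T. \tag{15}$$

### A.3 CURVATURE OF THE VISIBLE POLYNOMIALS

Fix $i$, and make a real affine change of variable so that $B_i=B(0,2)$. The points within $\varrho(x_i)/49$ of $x_i$ now lie in $I=[-1/8,1/8]$.

Let $U$ be the harmonic function on $B(0,2)$ with boundary values $V$. Each $u=\log|q|^2$ is harmonic near the closed disc, so $U-u$ is nonnegative and harmonic. By Harnack's inequality, any two of its values on the closed unit disc are within a factor nine of each other. The infimum $U-V=\inf_q(U-u)$ inherits this property.

By (14), the mean of $U-V$ on the unit circle is $\bar V(0,2)-\bar V(0,1)\le\omega_i$. Thus $U-V\le9\omega_i$ on the unit disc.

Call $q$ *visible* at a real point $x$ if $q(x)^2\ge e^{-b}S(x)$. If $q$ is visible at some $x\in I$, then $(U-u)(x)\le9\omega_i+b$. A second use of Harnack's inequality gives

$$0\le U-u\le81\omega_i+9b\quad\text{on }B(0,1). \tag{16}$$

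Both $u$ and $U$ are symmetric under conjugation. We can therefore write $u-U=\operatorname{Re}f_q$, where $f_q$ is holomorphic and real on the real axis. By (16) and the interior derivative estimate for harmonic functions, there is $A=C(\omega_i+b)\ge b$ such that

$$|\operatorname{Re}f_q|\le A,\qquad|f_q''|\le A\quad\text{on }B(0,1/2) \tag{17}$$

for every $q$ visible somewhere in $I$.

### A.4 CELLS ADAPTED TO THE ENVELOPE

On $(-1/2,1/2)$, let $\Phi$ be the supremum of these functions $f_q$. The family is nonempty by the definition of $S$, and $\Phi\le V-U$.

By (17), $\Phi+Ax^2/2$ is convex. Hence $\Psi=\Phi+Ax^2$ is convex, and the measure $\tau=\Psi''$ dominates $A$ times Lebesgue measure. Since $|\Psi|\le2A$, convexity also gives $\tau([-3/8,3/8])\le CA$.

For a dyadic subinterval $J$ of $I$, let $3J$ be the concentric closed interval of three times its length. Call $J$ *good* if

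$$|J|\,\tau(3J)\le b. \tag{18}$$

Start from $I$ and bisect each interval that is not good. At depth $k$, each point lies in at most four of the tripled intervals. The number of bisections at that depth is therefore at most $\min\{2^k,\,CA2^{-k}/b\}$. Summing over $k$ shows that the process ends with at most $C\sqrt{A/b}$ good intervals, which we call cells.

### A.5 APPROXIMATION ON ONE CELL

Let $J$ be a cell with center $x_J$. Condition (18) implies $3A|J|^2\le b$. Let $\ell$ be a supporting line of $\Psi$ at $x_J$ minus the tangent line of $Ax^2$ at $x_J$. On $3J$, the function $\Psi$ exceeds its supporting line by at most $\frac32|J|\tau(3J)$, and $Ax^2$ exceeds its tangent by at most $\frac94A|J|^2$. Therefore

$$|\Phi-\ell|\le2b\quad\text{on }3J. \tag{19}$$

Suppose $q$ is visible at $x\in J$, and put $\phi=f_q-\ell$. Then $\phi\le2b$ on $3J$. Visibility gives $f_q(x)\ge V(x)-U(x)-b\ge\Phi(x)-b$, so $\phi(x)\ge-3b$. Taylor's formula at the two points $x\pm|J|\in3J$ now gives

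$$|J|\,|\phi'(x)|\le5b+\tfrac12A|J|^2\le6b.$$

The complex disc $|z-x_J|\le|J|$ lies in $B(0,1/2)$, and $|z-x|\le\frac32|J|$ on it. By (17),

$$|\phi(z)|\le3b+9b+\tfrac98A|J|^2\le13b$$

on that disc.

Let $p$ be the Taylor polynomial of $e^\phi$ at $x_J$ of degree $k_0=\lceil24b\rceil$. Its coefficients are real. Cauchy's estimate gives $|e^\phi-p|\le e^{13b}2^{-k_0}\le e^{-3b}$ on $J$. On the real axis $q^2=e^{U+\ell}e^\phi$, and (19) gives $e^{U+\ell}\le e^{2b}S$ on $J$. Thus

$$|q^2-e^{U+\ell}p|\le e^{-b}S\quad\text{on }J. \tag{20}$$

If $q$ is visible nowhere in $J$, then (20) holds with $p=0$. In both cases the factor $e^{U+\ell}$ is independent of $q$.

### A.6 ASSEMBLY

Assign each point of $H$ to one cell that contains it. For each cell and each $0\le j\le k_0$, take the function equal to $e^{U+\ell}x^j$ on the points assigned to that cell and zero elsewhere. Let $E$ be spanned by these functions and $S$. By (15) and Cauchy–Schwarz,

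$$\dim E\le1+C\sum_{i=1}^n\sqrt{b(\omega_i+b)}\le C\big(\sqrt{\Lambda Tb}+\Lambda b\big)\le C\sqrt{\Lambda Tb}.$$

By (20), each normalized $q^2$ is within $e^{-b}S$ of a member of $E$. Suppose $\sigma'$ is positive and agrees with $\sigma$ on $E$. Since $S\in E$, (12) gives

$$\Big|\int q^2d(\sigma'-\sigma)\Big|\le e^{-b}\Big(\int S\,d\sigma+\int S\,d\sigma'\Big)\le2(T+1)e^{-b}=\delta.\qquad\square$$

*Proof of Theorem 1.* Let $F$ be the closure of $\mathcal M$, which leaves $\Lambda$ unchanged. Apply Proposition A.1 to each nonzero measure $h^r\sigma$, $0\le r\le3$. Its support is contained in that of $\sigma$, so its value of (3) is at most $\Lambda$. Extend the resulting spaces $E_r$ by zero, and put $E=\sum_rh^rE_r$.

The functional given by $\sigma$ on $E$ is a nonnegative combination of evaluations at modes. Carathéodory's theorem for cones rewrites it as a nonnegative combination $\sigma'$ of at most $\dim E$ of these evaluations. Then $h^r\sigma'$ agrees with $h^r\sigma$ on $E_r$ for each $r$, which gives (2). Finally, $b\le2\log(2T/\delta)$. □

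## B MODES ARBITRARILY CLOSE TO THE LADDER

**Proposition B.1 (No separation assumption).** *Fix a finite set $\mathcal M$ and constants $L,D\ge1$. Let $T\ge2$ and $0<\delta<1$. Every state $\sigma$ on $[0,L]$ has a reweighting $\sigma'$, supported on at most $C\sqrt{T\log(2T/\delta)}\,\log T$ of its modes, such that*

$$\Big|\int h^rq^2d(\sigma'-\sigma)\Big|\le\delta\int h^rq^2d\sigma+e^{-DT}\int h^rd\sigma \tag{21}$$

*for all $q\in\mathcal Q_T$ and $0\le r\le3$. The constant $C$ depends only on $\mathcal M$, $L$ and $D$.*

*Proof.* Inequality (21) is preserved by sums of states, so we may split the modes into groups.

**Reduction to monomials.** Assign each mode $h$ to an ordered pair $(M_*,M_\circ)$ of adjacent points of $\mathcal M\cup\{-1,L+1\}$, such that $h$ lies between them and is at least as close to $M_*$ as to $M_\circ$. There are $O(1)$ groups. We treat one and continue to call its state $\sigma$.

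Put $x=|h-M_*|/|h-M_\circ|\in[0,1]$, so that $h=(M_*+xM_\circ)/(1+x)$. No $M\in\mathcal M$ lies strictly between the two points of the pair. Therefore

$$|1-h/M|=\frac{|1-M_*/M|+x\,|1-M_\circ/M|}{1+x}.$$

Padding shorter products with factors $(1+x)/(1+x)$ gives

$$q(h)^2=(1+x)^{-2T}\sum_{k=0}^{2T}a_kx^k,\qquad a_k\ge0,\qquad\sum_ka_k\le e^{C_1T},$$

where $C_1$ depends only on $\mathcal M$ and $L$.

Let $\mu_r=h^r(1+x)^{-2T}\sigma$, whose mass $|\mu_r|$ is at most $\int h^rd\sigma$. Define $\mu_r'$ from $\sigma'$ in the same way. Choose an integer $T'=O(T)$ with $T'\ge2T$ and $3e^{C_1T-T'}\le e^{-DT}$. Because the $a_k$ are nonnegative, it suffices to arrange

$$\Big|\int x^kd(\mu_r'-\mu_r)\Big|\le\delta\int x^kd\mu_r+3e^{-T'}|\mu_r|\qquad(0\le k\le2T). \tag{22}$$

**Bands.** Split the modes once more. Band $R=1$ is $e^{-2}<x\le1$. For each power of two $R$ with $2\le R<T'$, band $R$ is $e^{-2R}<x\le e^{-R}$. The remaining modes form a last band, on which $x\le e^{-T'}$. There are $O(\log T)$ bands, and it suffices to prove (22) on each.

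On band $R$, put $\xi=x^{1/(2R)}\in[e^{-1},1]$, so that $x^k=(\xi^{kR})^2$. Apply Proposition A.1 to the measures $\mu_r$ in the variable $\xi$, with $F=\{0\}$ and degree $T'$. Here $\Lambda\le2$. Combining the four spaces as in the proof of Theorem 1 gives one reweighting with $O(\sqrt{T\log(2T/\delta)})$ modes. It has relative error at most $\delta$ for every $k\le T'/R$.

For $R=1$ this covers all $k\le2T$. For $R\ge2$ and $k>T'/R$, we have $x^k\le e^{-T'}$ on the band. The case $k=0$ gives $|\mu_r'|\le2|\mu_r|$, so (22) holds for these $k$ too.

On the last band, Carathéodory's theorem matches the four masses $|\mu_r|$ with at most four modes. The case $k=0$ is then exact, and $x^k\le e^{-T'}$ for $k\ge1$. Adding the bands and groups proves the proposition. □
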